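# HOW LARGE MUST THE BOX BE? TRUNCATION ERRORS IN THE APPROXIMATION OF RANK-ONE CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid algorithms for the rank-1 convex envelope $f^{rc}$ of $f:\mathbb R^{n\times m}\to\mathbb R$ only see matrices in a box of radius $r$. Their error analysis presupposes that $f=f^{rc}$ outside the box. We estimate the error caused by the box without this hypothesis. If $f$ lies, up to additive constants, between $N^p$ and $KN^p$ for a convex gauge $N$ and $p,K>1$, then the error is $O(r^{-\alpha})$ on bounded sets, with an explicit exponent $\alpha(p,K)$. For instance, $\alpha(2,K)=\sqrt{K/(K-1)}-1$. If $p\le\min\{n,m\}$, there is a gauge for which this exponent is optimal. For the Frobenius norm, every $p>1$ and all $n,m\ge2$, the best exponent is of order $1/K$ for large $K$. Under coercivity alone the convergence can be arbitrarily slow.

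**Mathematics Subject Classification.** 49J45, 65K10, 74G65.

**Keywords and phrases.** Rank-1 convex envelope, domain truncation, staircase laminate, reverse Hölder inequality, Bellman function.

## 1. Introduction

Variational models for microstructure in solids [1] lead to the minimization of
$$
I(u)=\int_\Omega f(\nabla u)\,dx
$$
with a non-convex energy density $f:\mathbb R^{n\times m}\to\mathbb R$. The macroscopic behaviour is governed by the quasiconvex envelope of $f$ (see [7]). Since that envelope is rarely accessible, one computes the rank-1 convex envelope $f^{rc}$, which bounds it from above.

The algorithms of Dolzmann and Walkington [10, 11], Bartels [2], and Oberman and Ruan [16] work on a grid in a bounded set of matrices. Their analysis concerns the mesh size, while the size of the set is dealt with by a hypothesis. In Theorem A of [2] this hypothesis is that $f=f^{rc}$ outside a box. Bartels points out that it is difficult to check and that it fails for one of his own examples.

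We ask how large the box has to be if only the growth of $f$ is known. For the convex envelope of a superlinear function, a sufficiently large box gives the exact value at a given matrix, because a supporting affine function touches $f$ in a bounded set. The same holds for the polyconvex envelope if $f$ grows faster than the minors, cf. [3].

The rank-1 convex envelope behaves differently. For $n,m\ge2$ and every $p>1$ there are energies of $p$-growth for which no box gives the exact value. Under two-sided $p$-growth the error decays algebraically, at a rate governed by the ratio of the constants in the upper and the lower bound. We give the exponent explicitly and show that it is optimal, over all convex gauges, when $p\le\min\{n,m\}$. To our knowledge no rate in $r$ has been available so far.

The closest earlier results concern quasiconvexity. Higher integrability of suitable minimizing sequences, with a non-explicit exponent, is proved in [15, 19]. In [6] a quasiconvex integrand is extended from a ball so that it is convex far away, but the extension need not lie below the original integrand. An extension from below, for strongly quasiconvex integrands of quadratic growth and with an unspecified outer radius, is recalled in [6, Sect. 2.2].

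Several of our tools come from elsewhere. The number $p+\alpha$ is the critical exponent of the one-dimensional Gehring lemma, found by D'Apuzzo and Sbordone [8]. The functions of two variables in Section 3 are Bellman functions of the type used for reverse Hölder inequalities by Vasyunin [18] and by Dindoš and Wall [9]. Here we compose them with rank-1 convex functions. The lower bounds employ staircase laminates, which are due to Faraco [12] and appear in continuous form in [4], together with variants of functions of Burkholder [5, 13] and Šverák [17].

Section 2 contains the main results and Section 3 a composition lemma. The error estimate is proved in Section 4 and the lower bounds in Sections 5 and 6.

## 2. Truncated envelopes and main results

We write $|\cdot|$ for the Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $B_r:=\{F\in\mathbb R^{n\times m}:|F|_\infty<r\}$. All energy densities are continuous and, as in [2], coercive:
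$$
f(F)\ge c_f|F|^p-c_f' \tag{2.1}
$$
for some $p,c_f>0$ and $c'_f\ge0$. Let $f^{rc}_r$ be the largest function on $B_r$ that lies below $f$ and is convex on every rank-1 segment in $B_r$. The *truncation error* is
$$
e_r(f,F):=f_r^{rc}(F)-f^{rc}(F)\ge0,\qquad F\in B_r .
$$
It decreases to zero as $r\to\infty$, since the limit of $f_r^{rc}$ is a rank-1 convex minorant of $f$.

We recall the scheme of [2]. For $0<d\le r$ its nodes are the points of $d\mathbb Z^{n\times m}\cap B_r$, and $\omega_{d,r}$ is their convex hull. Its directions are the matrices $a_d\otimes b_d$ with
$$
a_d\in d\mathbb Z^n,\quad b_d\in d\mathbb Z^m,\quad 1-2nd\le|a_d|^2\le(1+nd)^2,\quad |b_d|\le2\sqrt{nm}\,r+md .
$$
At a node $F$ one sets $f^{(0)}_{d,r}(F):=f(F)$. For $k\ge1$, $f^{(k)}_{d,r}(F)$ is the least value, over all directions, of a weighted mean of $f^{(k-1)}_{d,r}$ at points $F+d\ell\,a_d\otimes b_d\in\omega_{d,r}$, $\ell\in\mathbb Z$, with barycentre $F$. Each iterate is extended to $\omega_{d,r}$ by multilinear interpolation.

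A *gauge* is a convex, positively 1-homogeneous function $N$ on $\mathbb R^{n\times m}$ with $c_N:=\min_{|F|_\infty=1}N(F)>0$. Every norm is a gauge. Given $p,K>1$ and $c_0\ge0$, we consider the growth condition
$$
N(F)^p-c_0\le f(F)\le K N(F)^p+c_0\qquad\text{for all }F\in\mathbb R^{n\times m}. \tag{2.2}
$$
The function
$$
\Psi(q):=\frac{q}{q-p}\Big(1-\frac1q\Big)^p,\qquad q>p,
$$
has logarithmic derivative $\frac pq\big(\frac1{q-1}-\frac1{q-p}\big)<0$ and decreases from $\infty$ to $1$. We define $q$ and $\alpha=\alpha(p,K)$ by
$$
\Psi(q)=K,\qquad \alpha:=q-p. \tag{2.3}
$$

**Theorem A.** *Let $f$ be continuous and satisfy (2.1). Then $f^{(k)}_{d,r}\ge f^{rc}_r$ in $\omega_{d,r}$, and $f^{(k)}_{d,r}(F)\to f^{rc}_r(F)$ for each $F\in B_r$ as $d\to0$ and $k\to\infty$. If $f$ satisfies (2.2), then for all $r>0$ and $F\in B_r$*
$$
e_r(f,F)\le \frac{Kp(p-1)}{q(q-1)}\,\Big(N(F)^p+\frac{2c_0}{K-1}\Big)^{q/p}\,(c_N r)^{-\alpha}. \tag{2.4}
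$$

Thus $e_r$ is exactly the part of the error that refinement and further lamination cannot remove. The estimate requires neither smoothness of $f$ nor a bound on the order of the laminates. For $p=2$ one finds
$$
\alpha=\sqrt{\frac K{K-1}}-1,
$$
so $K=9/8$, $4/3$, $2$, $10$ give $\alpha=2$, $1$, $0.414\ldots$, $0.054\ldots$ If $f(F)/N(F)^p\to1$ as $|F|\to\infty$, then $K$ may be taken arbitrarily close to $1$ and the error decays faster than every power of $r$.

By (2.4), two densities that satisfy (2.2) and agree on $B_r$ have envelopes that differ on $B_r$ by at most the right-hand side of (2.4). In particular, one may blend $f$ into $N^p-c_0$ between $B_r$ and $B_{r+1}$. The new density equals its envelope outside $B_{r+1}$, so the hypothesis of [2] on the exterior of the box can be enforced at a known cost.

For the lower bounds let $E_i:=e_i\otimes e_i\in\mathbb R^{n\times m}$ and $I_\nu:=E_1+\dots+E_\nu$.

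**Theorem B.** *Let $1<p\le\min\{n,m\}$ and $\nu:=\lceil p\rceil$. There is a gauge $N$, depending only on $p,n,m$, with the following properties for every $K>1$.*

*(i) For every $r>1$ there is a continuous $f$ with $N^p\le f\le KN^p$ and $e_r(f,I_\nu)\ge(K-1)(2r)^{-\alpha}$.*

*(ii) For every $\beta>\alpha$ there are $c>0$ and a continuous $f$, satisfying (2.2) for some $c_0$, such that $e_r(f,I_\nu)\ge c\,r^{-\beta}$ for all $r>1$.*

The next result shows that fast growth does not make the truncation exact, and that the upper bound in (2.2) cannot be omitted.

**Theorem C.** *Let $n,m\ge2$ and $p>1$.*

*(i) There is $C=C(p,n,m)$ with the following property. For every $\beta\in(0,1]$ there are $c>0$ and a continuous $f$, satisfying (2.2) with $N=|\cdot|$, $K=C/\beta$ and some $c_0$, such that $e_r(f,I_2)\ge c\,r^{-\beta}$ for all $r>1$.*

*(ii) For every function $\varepsilon(r)$ that tends to zero as $r\to\infty$ there is a continuous $f$, satisfying (2.1), such that $e_r(f,I_2)\ge\varepsilon(r)$ for all large $r$.*

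Since $\alpha K=q(1-1/q)^p>p(1-1/p)^p$, Theorems A and C show that for the Frobenius norm and $K\ge C$ the best exponent lies between $p(1-1/p)^p/K$ and $C/K$. We do not determine its exact value for a prescribed gauge (see Remark 5.1). We also do not know whether $\alpha(p,K)$ is optimal when $p>\min\{n,m\}\ge2$.

## 3. Preliminaries

We use that real-valued rank-1 convex functions are locally Lipschitz continuous [7]. We write $z^+:=\max\{z,0\}$.

**Lemma 3.1.** *Let $\psi$ be continuous on an open interval. Suppose that near each point $z$ there is a convex function that lies below $\psi$ and equals $\psi$ at $z$. Then $\psi$ is convex.*

*Proof.* Otherwise, after subtracting an affine function, the maximum of $\psi$ over some compact subinterval exceeds the values at both endpoints. Let $z$ be the leftmost point of the subinterval where this maximum is attained. The convex function belonging to $z$ has a local maximum at $z$, so it is constant near $z$. Hence $\psi$ attains its maximum to the left of $z$, a contradiction. $\square$

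For $s>1$ and $t\ge0$ we denote the tangent to $x\mapsto x^s$ at $t$ by
$$
L_{s,t}(x):=s\,t^{s-1}x-(s-1)\,t^s .
$$
Fix $\sigma>1$. For $x\ge0$ the function $t\mapsto L_{\sigma,t}(x)$ decreases strictly from $x^\sigma$ to $-\infty$ on $[x,\infty)$. Hence for $y\le x^\sigma$ there is a unique $\tau=\tau(x,y)$ with
$$
\tau\ge x,\qquad L_{\sigma,\tau}(x)=y .
$$
It depends continuously on $(x,y)$, and $\tau(tx,t^\sigma y)=t\,\tau(x,y)$ for $t>0$. We set $u_s(x,y):=L_{s,\tau(x,y)}(x)$. Then
$$
u_\sigma(x,y)=y,\qquad u_s(x,y)\le x^s\quad\text{for all }s>1. \tag{3.1}
$$

**Lemma 3.2.** *Let $g(t)=\sum_i c_it^{s_i}$ be a finite sum with $c_i\in\mathbb R$ and $s_i>1$. Suppose that $t^{2-\sigma}g''(t)$ is non-negative and non-increasing on $(0,\rho)$, where $0<\rho\le\infty$. Let $\varphi\ge0$ and $v$ be convex functions on an open interval with $v\le\varphi^\sigma$ and $\tau(\varphi,v)<\rho$. Then $\sum_ic_i\,u_{s_i}(\varphi,v)$ is convex.*

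*Proof.* Put $U:=\sum_ic_iu_{s_i}$ and $a(t):=t^{2-\sigma}g''(t)/(\sigma(\sigma-1))$. For $0<t<\rho$ consider the affine function
$$
P_t(x,y):=g(t)+g'(t)(x-t)+a(t)\big(y-L_{\sigma,t}(x)\big).
$$
The coefficient of $y$ is $a(t)\ge0$. The coefficient of $x$ is $b(t)=g'(t)-\sigma t^{\sigma-1}a(t)$. Since $b(0+)=0$ and $b'(t)=-\sigma t^{\sigma-1}a'(t)\ge0$, it is non-negative as well. Therefore $P_t(\varphi,v)$ is convex for each $t\in(0,\rho)$.

By the choice of $a$,
$$
\partial_tP_t(x,y)=a'(t)\big(y-L_{\sigma,t}(x)\big).
$$
Suppose that $x<\tau:=\tau(x,y)<\rho$. Then this derivative is non-negative for $x<t<\tau$ and non-positive for $\tau<t<\rho$. Consequently
$$
U(x,y)=P_\tau(x,y)=\max_{x<t<\rho}P_t(x,y). \tag{3.2}
$$

Assume first that $v<\varphi^\sigma$ everywhere. Given a point $z$, let $t:=\tau(\varphi(z),v(z))$. Then $\varphi<t$ near $z$. By (3.2), the convex function $P_t(\varphi,v)$ lies below $U(\varphi,v)$ near $z$ and equals it at $z$. Lemma 3.1 gives the assertion.

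In the general case replace $v$ by $v-\epsilon$. On a relatively compact subinterval we have $\tau(\varphi,v-\epsilon)<\rho$ for small $\epsilon>0$. Hence $U(\varphi,v-\epsilon)$ is convex there, and we let $\epsilon\to0$. $\square$

## 4. Proof of Theorem A

The first proposition turns $f_r^{rc}$ into a rank-1 convex minorant of $f$ on the whole space. We abbreviate
$$
\lambda:=1-\frac1q,\qquad c_*:=\frac{Kp(p-1)}{q(q-1)} .
$$

**Proposition 4.1.** *Let $\varphi\ge0$ be convex on $\mathbb R^{n\times m}$ and $\varphi^p\le f\le K\varphi^p$. Let $\rho>0$ be such that $\varphi>\rho$ outside $B_r$. Then there is a rank-1 convex function $G\le f$ on $\mathbb R^{n\times m}$ with*
$$
G=\varphi^p\ \text{ outside }B_r,\qquad G\ge f_r^{rc}-c_*\rho^{-\alpha}\varphi^q\ \text{ in }B_r .
$$

*Proof.* Equation (2.3) can be written in the two forms
$$
K\,\frac{q-p}{q}=\lambda^p,\qquad K\,\frac{q-p}{q-1}=\lambda^{p-1}. \tag{4.1}
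$$
Comparing constant terms and slopes, we obtain for all $t>0$ the identity
$$
KL_{p,t}-c_*t^{-\alpha}L_{q,t}=L_{p,\lambda t}. \tag{4.2}
$$

Since $\varphi^p$ is convex, the function $v:=f_r^{rc}/K$ satisfies $\varphi^p/K\le v\le\varphi^p$ in $B_r$. We use Section 3 with $\sigma=p$ and regard $\tau=\tau(\varphi,v)$ and $u_s=u_s(\varphi,v)$ as functions on $B_r$. By (4.1),
$$
L_{p,\varphi/\lambda}(\varphi)=\lambda^{-p}\Big(1-\frac pq\Big)\varphi^p=\frac{\varphi^p}K\le v .
$$
Hence $\tau\le\varphi/\lambda$, and so
$$
0\le q\,\tau^{q-1}(\varphi-\lambda\tau)=u_q\le\varphi^q. \tag{4.3}
$$
Define
$$
U:=Ku_p-c_*\rho^{-\alpha}u_q=f_r^{rc}-c_*\rho^{-\alpha}u_q,
\qquad
G:=\begin{cases}\max\{U,\varphi^p\}&\text{in }B_r,\\ \varphi^p&\text{outside }B_r.\end{cases}
$$
Both $G\le f$ and the asserted lower bound follow from (4.3).

It remains to prove that $G$ is rank-1 convex. At points of $B_r$ where $\tau\ge\rho$, (4.3) and (4.2) give
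$$
U\le Ku_p-c_*\tau^{-\alpha}u_q=L_{p,\lambda\tau}(\varphi)\le\varphi^p. \tag{4.4}
$$
Since $\tau\ge\varphi$, it follows that $G=\varphi^p$ on the open set $\{\varphi>\rho\}$, which contains the complement of $B_r$.

Now restrict all functions to a rank-1 line. The function $v$ is convex, hence continuous, on the part of the line in $B_r$. Thus $G$ is continuous on the whole line. For $g(t):=Kt^p-c_*\rho^{-\alpha}t^q$ the function
$$
t^{2-p}g''(t)=Kp(p-1)\big(1-(t/\rho)^\alpha\big)
$$
is non-negative and decreasing on $(0,\rho)$. By Lemma 3.2, $U$ and therefore $G$ are convex near every point of $B_r$ where $\tau<\rho$. At all other points $G$ coincides with its convex minorant $\varphi^p$, by (4.4) or by definition. Lemma 3.1 shows that $G$ is convex on the line. $\square$

The second proposition identifies the limit of the scheme. It uses the interpolation and rounding arguments of [2, Sect. 4].

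**Proposition 4.2.** *We have $f^{(k)}_{d,r}\ge f_r^{rc}$ in $\omega_{d,r}$, and $f^{(k)}_{d,r}(F)\to f_r^{rc}(F)$ for $F\in B_r$ as $d\to0$ and $k\to\infty$.*

*Proof.* The function $f_r^{rc}$ is convex in each matrix entry, so it lies below its multilinear interpolant. Together with Jensen's inequality on rank-1 lines, this yields the first assertion by induction on $k$.

Let $f_r^{(0)}:=f$. For $k\ge1$ let $f_r^{(k)}(F)$ be the infimum of $\theta f_r^{(k-1)}(A)+(1-\theta)f_r^{(k-1)}(B)$ over all splittings
$$
F=\theta A+(1-\theta)B,\qquad A,B\in B_r,\quad 0<\theta<1,\quad \operatorname{rank}(B-A)\le1 .
$$
As in [14], this sequence decreases to $f_r^{rc}$. Indeed, it stays above $f_r^{rc}$ and its limit is rank-1 convex in $B_r$. We claim that
$$
\limsup_{d\to0}f^{(k)}_{d,r}(F_d)\le f_r^{(k)}(F)\qquad\text{whenever }F_d\to F\in B_r. \tag{4.5}
$$

An interpolated value is a mean of values at neighbouring nodes, so we may assume that the $F_d$ are nodes. For $k=0$ the claim follows from the continuity of $f$. For the induction step take a splitting as above and write $B-A=a\otimes b$ with $|a|=1$ and $|b|\le2\sqrt{nm}\,r$. Rounding the entries of $a$ and $b$ down to $d\mathbb Z$ gives a direction $a_d\otimes b_d$ of the scheme. Let $\ell_1:=-\lfloor(1-\theta)/d\rfloor$ and $\ell_2:=\lfloor\theta/d\rfloor$. The points $F_d+d\ell_j\,a_d\otimes b_d$ converge to $A$ and $B$ and lie in $\omega_{d,r}$ for small $d$. The weights that give them the barycentre $F_d$ converge to $\theta$ and $1-\theta$. The induction hypothesis now implies (4.5).

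Since $f^{(k)}_{d,r}$ is non-increasing in $k$, the second assertion follows. $\square$

*Proof of Theorem A.* In view of Proposition 4.2, only (2.4) remains. Let $c_1:=2c_0/(K-1)$ and $\varphi:=(N^p+c_1)^{1/p}$. This function is convex, being an increasing convex function of $N$. Adding $c_0+c_1$ to $f$ leaves $e_r$ unchanged and turns (2.2) into $\varphi^p\le f\le K\varphi^p$. Outside $B_r$ we have $\varphi\ge c_Nr$. Hence Proposition 4.1 applies for every $\rho\in(0,c_Nr)$ and gives
$$
f^{rc}\ge G\ge f_r^{rc}-c_*\rho^{-\alpha}\varphi^q\quad\text{in }B_r .
$$
Letting $\rho\to c_Nr$ proves (2.4). $\square$

## 5. Proof of Theorem B

In this section Lemma 3.2 is applied with a determinant in place of $f_r^{rc}/K$. Let $D(F)$ be the leading $\nu\times\nu$ minor of $F$, which is affine on rank-1 lines. For $q\ge p$ and $1\le i\le\nu$ set
$$
A_i^q:=I_\nu-\frac\nu q\,E_i .
$$

**Lemma 5.1.** *There is a gauge $N$, depending only on $p,n,m$, such that $D\le N^\nu$ on $\mathbb R^{n\times m}$, $N(I_\nu)=1$, and $N(A_i^q)=1-1/q$ for all $q\ge p$ and all $i$.*

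*Proof.* Let $\ell(F):=(F_{11}+\dots+F_{\nu\nu})/\nu$, and let $\Gamma$ be the convex cone generated by $A_1^p,\dots,A_\nu^p$. The mean of the generators is $(1-1/p)I_\nu$. Hence $\Gamma$ contains $I_\nu$ and all $A_i^q$ with $q\ge p$. Since $\ell$ is positive on the generators, $|X|\le C\ell(X)$ for $X\in\Gamma$.

A matrix $X\in\Gamma$ is diagonal. Its first $\nu$ diagonal entries are $t(1-\nu\mu_i/p)$, where $t,\mu_i\ge0$ and $\sum_i\mu_i=1$. Because $\nu<2p$, at most one of them is negative. If one is negative, then $D(X)\le0$. If none is, the inequality between the arithmetic and geometric means applies. In both cases $D(X)\le\ell(X)^\nu$.

For arbitrary $F$ let $X$ be the nearest point of $\Gamma$ and $\delta:=|F-X|$. With a constant $M=M(p,n,m)\ge1$ we have
$$
D(F)\le\ell(X)^\nu+M\delta\,(\ell(X)+\delta)^{\nu-1}\le(\ell(X)+M\delta)^\nu .
$$
Define $N(F):=\ell(F)+(M+1)\operatorname{dist}(F,\Gamma)$. This function is convex, positively 1-homogeneous, and equal to $\ell$ on $\Gamma$. Moreover $N(F)\ge\ell(X)+M\delta$. Thus $N(F)>0$ for $F\ne0$, and $D\le N^\nu$. $\square$

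The following inequality expresses that a certain continuous staircase is a laminate, cf. [4, 12].

**Lemma 5.2.** *If $h:\mathbb R^{n\times m}\to\mathbb R$ is rank-1 convex, $q>p$ and $R>1$, then*
$$
h(I_\nu)\le R^{-q}h(RI_\nu)+\frac q\nu\sum_{i=1}^\nu\int_1^Rt^{-q-1}h(tA_i^q)\,dt .
$$

*Proof.* Let $t>0$ be a point of differentiability of the locally Lipschitz function $\gamma(t):=h(tI_\nu)$. For $\epsilon>0$ put $X_i:=tI_\nu+\epsilon(E_1+\dots+E_i)$, $0\le i\le\nu$. Convexity in the direction $E_i$ gives
$$
\frac{h(X_i)-h(X_{i-1})}{\epsilon}\ge\frac q{\nu t}\Big(h(X_{i-1})-h\big(X_{i-1}-\tfrac{\nu t}qE_i\big)\Big).
$$
Summing over $i$ and letting $\epsilon\to0$, we find
$$
t\gamma'(t)\ge q\gamma(t)-\frac q\nu\sum_{i=1}^\nu h(tA_i^q).
$$
Multiply by $t^{-q-1}$ and integrate over $(1,R)$. $\square$

We now use Section 3 with $\sigma=\nu$ and regard $\tau=\tau(N,D)$ and $u_s=u_s(N,D)$ as continuous functions on $\mathbb R^{n\times m}$. The function $\tau$ is positively 1-homogeneous, so $N\le\tau<C_1r$ in $B_r$ with $C_1$ independent of $r$. We have $\tau(tI_\nu)=t$. We also have $\tau(tA_i^q)=t$, because
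$$
L_{\nu,t}\big(t(1-1/q)\big)=t^\nu(1-\nu/q)=D(tA_i^q).
$$
Therefore
$$
u_s(tI_\nu)=t^s,\qquad u_s(tA_i^q)=\Big(1-\frac sq\Big)t^s,\qquad \Psi(q)\,u_p(tA_i^q)=N(tA_i^q)^p \tag{5.1}
$$
for all $t>0$, $s>1$ and $q>p$. For $n=m=2$ the function $u_p$ agrees on $\Gamma$ with Burkholder's function, up to a constant factor.

*Proof of Theorem B.* (i) Let $q$ be given by (2.3). Since $p\le\nu$, Lemma 3.2 with $g(t)=t^p$ and $\rho=\infty$ shows that $u_p$ is rank-1 convex. So is $f_0:=\max\{N^p,Ku_p\}$, and $N^p\le f_0\le KN^p$ by (3.1).

Choose a continuous $\chi$ with values in $[0,1]$ that equals $1$ in $B_r$ and $0$ outside $B_{2r}$. Set
$$
f:=\chi f_0+(1-\chi)N^p .
$$
Then $f_r^{rc}=f_0$ in $B_r$, so $f_r^{rc}(I_\nu)=K$. By (5.1) we have $f(tA_i^q)=K(1-p/q)t^p$ for all $t>0$. Moreover $f(2rI_\nu)=(2r)^p$. Lemma 5.2 with $h=f^{rc}\le f$ and $R=2r$ yields
$$
f^{rc}(I_\nu)\le(2r)^{-\alpha}+K\big(1-(2r)^{-\alpha}\big),
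$$
which proves (i).

(ii) Choose $q'>q$ and $s\in(1,p)$ with $q'-s\le\beta$, and let $K':=\Psi(q')<K$. Set
$$
U:=K'u_p+u_s,\qquad f:=\max\big\{N^p,\ U+N^{s-q'}u_{q'}^+\big\},
$$
where the last summand is defined to be $0$ at $F=0$. By (3.1) this summand lies between $0$ and $N^s$. Hence $f$ is continuous, and for a suitable $c_0$
$$
N^p\le f\le K'N^p+2N^s\le KN^p+c_0 .
$$
From (5.1) we get
$$
f(tA_i^{q'})=K'\Big(1-\frac p{q'}\Big)t^p+\Big(1-\frac s{q'}\Big)t^s .
$$
We apply Lemma 5.2 to $f^{rc}$ with $q'$ in place of $q$ and let $R\to\infty$. This gives $f^{rc}(I_\nu)\le K'+1$.

To bound $f_r^{rc}$ from below, let $\rho:=C_1r$ and $\epsilon:=\min\{1,\ s(s-1)(\nu-s)/(q')^3\}$. In $B_r$ we have $N<\rho$, and hence
$$
V:=U+\epsilon\rho^{s-q'}u_{q'}\le f .
$$
For $g(t):=K't^p+t^s+\epsilon\rho^{s-q'}t^{q'}$ the function $t^{2-\nu}g''(t)$ is positive. On $(0,\rho)$ its derivative is at most
$$
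t^{s-\nu-1}\big(-s(s-1)(\nu-s)+\epsilon\,(q')^3\big)\le0 .
$$
By Lemma 3.2, $V$ is rank-1 convex in $B_r$. For $r>1$ we conclude that
$$
f_r^{rc}(I_\nu)\ge V(I_\nu)=K'+1+\epsilon\,(C_1r)^{s-q'},
$$
and (ii) follows. $\square$

**Remark 5.1.** For $p=2$, $n,m\ge2$ and the Frobenius norm, the best exponent lies between
$$
\sqrt{\frac K{K-1}}-1\qquad\text{and}\qquad\sqrt{\frac{K+1}{K-1}}-1,
$$
two numbers whose ratio is at most $2$. To obtain the upper bound, take $q'>1+\sqrt{(K+1)/(K-1)}$ and define $K'\in(1,K)$ by $(q'-1)^2=(K'+1)/(K'-1)$. Then $2K'D(A_i^{q'})=|A_i^{q'}|^2$, while $u_2=D\le|\cdot|^2/2$. The proof of (ii) therefore applies to $U:=2K'u_2+u_s$ and $f:=\max\{|\cdot|^2,\ U+N^{s-q'}u_{q'}^+\}$.

## 6. Proof of Theorem C

The construction of Section 5 needs a minor of order at least $p$. For $p>2$ we now work in a $2\times2$ block and replace the straight staircase by a zigzag.

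We write $[x,y]:=xE_1+yE_2$. Let $S(F)$ be the symmetric part of the leading $2\times2$ block of $F$. Let $TF$ be the matrix $3F$ with the sign of its first row reversed. Thus $T$ maps rank-1 lines to rank-1 lines, $|TF|=3|F|$, and $T[x,y]=[-3x,3y]$. Our building block is the following variant of a function from [17]:
$$
H(F):=\begin{cases}0&\text{if }S(F)\text{ is negative definite},\\-\det S(F)&\text{otherwise}.\end{cases}
$$

**Lemma 6.1.** *The function $H$ is rank-1 convex.*

*Proof.* Since $\det S(a\otimes b)=-(a_1b_2-a_2b_1)^2/4\le0$, the function $\psi:=-\det S$ is convex on every rank-1 line. On such a line, $\{\psi<0\}$ is an interval on which $S$ is definite with a fixed sign. If that sign is negative, then $H=\psi^+$ on the line. Otherwise $H=\psi$ on the line. $\square$

**Lemma 6.2.** *For $\sigma>2$ and $1/2\le\zeta\le3/5$ there is a rank-1 convex function $w=w_{\sigma,\zeta}$ on $\mathbb R^{n\times m}$ with the following properties.*

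*(a) $w(TF)=3^\sigma w(F)$ and $|w(F)|\le C|F|^\sigma$, where $C$ is uniform in $\zeta$ and in $\sigma$ on compact subsets of $(2,\infty)$.*

*(b) $w([1,y])=y-\zeta$ for $3/5\le y\le3$.*

*(c) The function $x\mapsto w([x,3])$ is affine for $-3\le x\le9$.*

*Proof.* Let $\Lambda:=3^\sigma>9$ and
$$
\eta:=3\zeta\,\frac{(\Lambda+3)(\Lambda-1)}{(\Lambda+9)(\Lambda-3)} .
$$
The fraction lies between $2/3$ and $1$, so $1\le\eta\le9/5$. Define
$$
w(F):=\frac{(\Lambda+9)(\Lambda-3)}{12\Lambda}\sum_{j\in\mathbb Z}\Lambda^{-j}H\big(T^jF-[1,\eta]\big).
$$
The terms with $3^j|F|<1$ vanish. For $j\ge0$ the $j$-th term is at most $C(9/\Lambda)^j(1+|F|^2)$ in modulus. Hence the series converges locally uniformly, and $w$ is rank-1 convex by Lemma 6.1. The same estimate bounds $w$ on $\{|F|<1\}$ with the stated uniformity. A shift of the index gives $w(TF)=3^\sigma w(F)$, and (a) follows by scaling.

On diagonal matrices we have
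$$
H\big([x,y]-[1,\eta]\big)=\begin{cases}0&\text{if }x\le1\text{ and }y\le\eta,\\(1-x)(y-\eta)&\text{if }x\ge1\text{ or }y\ge\eta.\end{cases} \tag{6.1}
$$
Let $F=[1,y]$ with $3/5\le y\le3$. The terms with $j\le0$ vanish. For $j\ge1$ we have $3^jy\ge9/5\ge\eta$, so the second case of (6.1) applies. The series therefore equals
$$
\sum_{j\ge1}\Lambda^{-j}\big(1-(-3)^j\big)\big(3^jy-\eta\big)
=\frac{12\Lambda\,y}{(\Lambda+9)(\Lambda-3)}-\frac{4\Lambda\,\eta}{(\Lambda+3)(\Lambda-1)},
$$
which gives (b).

Finally, let $F=[x,3]$ with $-3\le x\le9$. For $j\le-1$ both diagonal entries of $T^jF$ are at most $1$, so these terms vanish. For $j\ge0$ the second case of (6.1) applies and the term is affine in $x$. This proves (c). $\square$

For $2<p<q$ we set $\delta:=(1-3^{p-q})/10$ and
$$
v_{p,q}:=w_{p,\,3/5-\delta},\qquad w_q:=w_{q,\,3/5},
$$
$$
f_{p,q}(F):=\max\big\{10^{-p}\delta\,|F|^p,\ v_{p,q}(F)+|F|^{p-q}w_q(F)^+\big\},
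$$
with $f_{p,q}(0):=0$. By Lemma 6.2(a) this function is continuous and
$$
10^{-p}\delta\,|F|^p\le f_{p,q}(F)\le C|F|^p, \tag{6.2}
$$
where $C$ is uniform for $p,q$ in a compact subset of $(2,\infty)$.

**Proposition 6.1.** *Let $2<p_0\le p_k<q$ and $\mu_k\ge0$ for $k\ge1$, with $\sum_k\mu_k=1$. Then $f:=\sum_k\mu_kf_{p_k,q}$ is continuous, and for all $r>1$*
$$
e_r(f,I_2)\ge\frac25\sum_k\mu_k\big(\sqrt{nm}\,r\big)^{p_k-q}.
$$

*Proof.* By (6.2) and Lemma 6.2(a), the series for $f$ and for $v:=\sum_k\mu_kv_{p_k,q}$ converge locally uniformly. In particular $v$ is rank-1 convex. Put $\theta:=6\cdot3^{-q}<2/3$ and
$$
A:=[1,3/5],\qquad Q:=[1,3],\qquad B:=\Big[\frac{1+3\theta}{1-\theta},\,3\Big].
$$
The first entry of $B$ lies between $1$ and $9$. We have the two rank-1 splittings
$$
I_2=\tfrac56A+\tfrac16Q,\qquad Q=(1-\theta)B+\theta\,TI_2 .
$$
Hence every rank-1 convex $h$ satisfies, for all $j\ge0$,
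$$
h(T^jI_2)\le\frac56\,h(T^jA)+\frac{1-\theta}6\,h(T^jB)+3^{-q}h(T^{j+1}I_2). \tag{6.3}
$$
By Lemma 6.2, equality holds in (6.3) for each $w_{\sigma,\zeta}$, and therefore for $v$. The same lemma gives
$$
w_{\sigma,\zeta}(A)=\frac35-\zeta,\qquad(1-\theta)\,w_{\sigma,\zeta}(B)=3-\zeta-6\cdot3^{\sigma-q}(1-\zeta).
$$
It follows that $w_q(A)=w_q(B)=0$. For $p=p_k$ and the corresponding $\delta$ it also follows that $v_{p,q}(A)=\delta$ and $(1-\theta)v_{p,q}(B)=19\delta+60\delta^2$. Since $|A|,|B|<10$, we obtain $f_{p,q}=v_{p,q}$ at $A$ and $B$. By scaling, $f=v$ at all points $T^jA$ and $T^jB$.

Subtracting the equality (6.3) for $v$ from the inequality (6.3) for $f^{rc}\le f$ gives
$$
(f^{rc}-v)(T^jI_2)\le3^{-q}\,(f^{rc}-v)(T^{j+1}I_2).
$$
By iteration,
$$
(f^{rc}-v)(I_2)\le3^{-qj}(f-v)(T^jI_2)\le C\sum_k\mu_k3^{(p_k-q)j}.
$$
The right-hand side tends to zero as $j\to\infty$, so $f^{rc}(I_2)\le v(I_2)$.

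On the other hand, $|F|\le\sqrt{nm}\,r$ in $B_r$. The rank-1 convex function
$$
v+\sum_k\mu_k\big(\sqrt{nm}\,r\big)^{p_k-q}\,w_q
$$
therefore lies below $f$ in $B_r$, and hence below $f_r^{rc}$. Evaluating at $I_2$ and using $w_q(I_2)=2/5$ completes the proof. $\square$

*Proof of Theorem C.* (i) Suppose first that $p\le2$. The number $K_1:=\Psi(p+\beta/2)$ satisfies $K_1\le2(p+1)/\beta$ and $\alpha(p,K_1)<\beta$. Take $f$ from Theorem B(ii) for $K_1$. The gauge of Theorem B is comparable to $|\cdot|$ with constants depending only on $p,n,m$. A positive multiple of $f$ therefore has the required properties.

If $p>2$, let $q:=p+\beta$ and $f:=10^p\delta^{-1}f_{p,q}$. Since $1-3^{-\beta}\ge2\beta/3$, we have $\delta\ge\beta/15$. Then (6.2) gives $|F|^p\le f(F)\le(C/\beta)|F|^p$ with $C$ independent of $\beta$. Proposition 6.1 with a single summand yields $e_r(f,I_2)\ge c\,r^{-\beta}$.

(ii) Fix $q>\max\{p,2\}+1$. Choose radii $1<r_1<r_2<\dots\to\infty$ such that $\varepsilon(r)\le2^{-k}/5$ for $r\ge r_k$. Then choose $p_k\in[q-1,q)$ so close to $q$ that $(\sqrt{nm}\,r_{k+1})^{p_k-q}\ge1/2$. The function $f:=\sum_{k\ge1}2^{-k}f_{p_k,q}$ satisfies (2.1), by (6.2) and because $p_1>p$. For $r_k\le r\le r_{k+1}$, Proposition 6.1 gives
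$$
e_r(f,I_2)\ge\frac{2^{-k}}5\ge\varepsilon(r). \qquad\square
$$
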